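\documentclass[aps,reprint,pra,amsmath,amssymb,floatfix]{revtex4-2}
\usepackage{amsthm}
\usepackage{tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\NPpoly}{\mathsf{NP/poly}}
\newcommand{\bits}{\{0,1\}}
\allowdisplaybreaks

\begin{document}

\title{Post-variational networks are universal only if quantum computation has classical proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A post-variational quantum neural network estimates the mean outputs of circuits fixed before the task is known, and leaves all trainable parameters to a classical head. We ask whether such networks can reproduce every variational model on classical data with polynomial overhead, when the head may be any classical circuit. We prove that they cannot unless $\BQP\subseteq\NPpoly$. Only worst-case superpolynomial hardness is assumed, and the failure occurs on tasks that a variational model learns in one gradient step. If all models may preprocess their inputs with a random hash function, we obtain an exact criterion: the networks are universal if and only if $\BQP\subseteq\Ppoly$. We show that no relativizing proof gives this criterion without the hash function. Finally, under an average-case hardness assumption and for $k$ logarithmic in the input length, we determine how many bits per data point an efficient head needs to replace $k$ parameters. Up to $\poly(k)$ factors, the answer is $2^k$ at small constant error and $3^k$ at error of order $6^{-k}$, even for arbitrary feature maps. In the latter regime, the complete Ansatz expansion of Huang and Rebentrost is optimal within a factor $\mathcal O(k)$.
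\end{abstract}

\maketitle

\section{Introduction}

Training a variational quantum circuit~\citep{cerezo} requires a feedback loop with the quantum device and can stall on barren plateaus~\citep{mcclean}. Many proposals therefore keep the quantum part of the model fixed and train only a classical function of its outputs. Quantum extreme learning machines are one example~\citep{innocenti,xiong}.

\citet{huang} turned this idea into a general method for replacing a given Ansatz. Their \emph{post-variational} networks estimate the outputs of an ensemble of fixed circuits and pass the estimates to a linear model or a classical neural network, which we call the \emph{head}. An Ansatz with $k$ Pauli rotations is reproduced exactly by $3^k$ circuits. They give heuristics for choosing fewer, and in their Appendix~A they express the hope that polynomially many will suffice for a good approximation.

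For linear heads, a dimension count rules this out in general~\citep{jerbi23}. For general heads, counting says nothing. The head can read the classical input, so it never lacks information. What has to be excluded is that a polynomial amount of quantum work, done without knowing the parameters, makes the rest of the computation classically easy for \emph{every} parameter value. This is not implied in any obvious way by the hardness of simulating quantum circuits, since the fixed circuits may themselves be hard to simulate.

In this work, we show that a polynomial post-variational replacement for the brickwork Ansatz of linear depth would give every quantum computation a short classical proof, that is, $\BQP\subseteq\NPpoly$ (Theorem~\ref{thm:main}). With a random hash function available to all models, replacement is possible exactly when the fixed circuits are unnecessary (Theorem~\ref{thm:hash}). Without it, there is an oracle relative to which replacement coexists with a large quantum speedup (Theorem~\ref{thm:barrier}). We also show that, whenever replacement fails, it fails on tasks where variational training is easy (Theorem~\ref{thm:learn}).

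The main technical tool is an unconditional inequality (Theorem~\ref{thm:bit}). For a family of $K$ functions built from any one function, it says that $B$ bits of arbitrary features improve the mean squared error by only $\mathcal O(B/K)$ over a classical circuit with satisfiability queries and no features. Under an average-case assumption, this also gives the optimal size of the feature vector. Table~\ref{tab:results} lists the results with their assumptions.

\begin{table*}
\caption{Results on post-variational networks with arbitrary classical heads of polynomial size. The post-variational hypothesis (PVH) is the statement that every variational model can be reproduced with polynomial overhead.}
\label{tab:results}
\begin{tabularx}{\textwidth}{lXX}
\hline\hline
 & Assumption or model & Conclusion\\
\hline
Corollary~\ref{cor:count} & Average-case hardness against SAT circuits, and $k=\Theta(\log n)$. & $\Omega(2^k)$ feature bits are needed at small constant error, and $\Omega(3^k)$ at error of order $6^{-k}$.\\
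Theorem~\ref{thm:main} & $\BQP\not\subseteq\NPpoly$. & PVH is false.\\
Theorem~\ref{thm:hash} & Inputs may be preprocessed with a random hash. & PVH holds if and only if $\BQP\subseteq\Ppoly$.\\
Theorem~\ref{thm:barrier} & A suitable oracle. & PVH holds although $\BQP\not\subseteq\Ppoly$.\\
Theorem~\ref{thm:learn} & PVH is false. & Accuracy is near $1/2$ on some variationally easy task.\\
\hline\hline
\end{tabularx}
\end{table*}

\section{Preliminaries}

\subsection{Notations}
We write $[h]=\{1,\dots,h\}$ and take logarithms to base two. A quantum circuit consists of arbitrary one- and two-qubit gates. It receives a bit string $z$ as the state $|z,0\cdots0\rangle$ and ends by measuring $Z$ on the first qubit. We use the same letter for a circuit $g$ and its mean output $g(z)\in[-1,1]$. Any efficient encoding of finite-precision data, including data re-uploading, and any efficient change of measurement basis can be absorbed into the circuit.

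The size of a quantum or Boolean circuit counts gates and wires and is at least two. A Boolean circuit \emph{decides} $g$ if it outputs $\sgn g(z)$ whenever $|g(z)|\ge2/3$. Real outputs of Boolean circuits are binary fractions.

\subsection{Complexity assumptions}
All complexity classes are classes of promise problems. The inclusion $\BQP\subseteq\Ppoly$ is equivalent to saying that every quantum circuit of size $s$ is decided by a Boolean circuit of size $\poly(s)$. The weaker inclusion $\BQP\subseteq\NPpoly$ says that the answer always has a short classical proof that a small Boolean circuit can check. It is considered unlikely and has been used as evidence against blind delegation by classical clients~\citep{acgk}. It is false relative to an oracle~\citep[Corollary~31]{aik}, by an argument that builds on Ref.~\citep{raztal}.

A \emph{SAT circuit} is a Boolean circuit that may ask one batch of non-adaptive satisfiability queries. For $g:\bits^n\to[-1,1]$, let
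\begin{equation}
\err_T(g):=\min_A\E_z\big(A(z)-g(z)\big)^2,
\end{equation}
where $z$ is uniform and $A$ ranges over SAT circuits of size at most $T$ with outputs in $[-1,1]$. A family $(g_n)$ is \emph{$\delta$-hard} if, for every polynomial $T$, we have $\err_{T(n)}(g_n)\ge\delta$ for all large $n$.

\subsection{Approximate counting}
We use the following form of a theorem of \citet{stockmeyer}. Appendix~\ref{app:basic} recalls why one batch of queries suffices.

\begin{lemma}[Approximate counting]\label{lem:count}
Suppose a Boolean circuit of size $H$ computes a non-negative integer $\phi(z,w)$, and let $0<\xi<1$. Then a SAT circuit of size $\poly(H,1/\xi)$ computes $\sum_w\phi(z,w)$ within a factor $1\pm\xi$ for every $z$.
\end{lemma}

\section{Post-variational networks with general heads}

\subsection{Problem setting}
A \emph{variational model} is a quantum circuit containing $k$ Pauli rotations $e^{-i\theta_jP_j/2}$, each with its own parameter. Its mean output on data $x$ is $\mathcal E_\theta(x)$. Our running example is the \emph{brickwork Ansatz}, with $n$ qubits on a line and $n$ alternating layers of fully trainable two-qubit gates.

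\begin{definition}\label{def:network}
A \emph{post-variational network} consists of fixed quantum circuits $q_1,\dots,q_m$, a tolerance $\tau$ that is a power of $1/2$, and a Boolean circuit $G_\theta$ for each setting $\theta$, called its head. An estimate $\hat q\in(\tau\mathbb Z\cap[-1,1])^m$ is \emph{admissible} for $x$ if $|\hat q_j-q_j(x)|\le\tau$ for all $j$. The network \emph{reproduces} a family of functions $\{F_\theta\}$ if
\[
G_\theta(x,\hat q)=\sgn F_\theta(x)
\]
whenever $|F_\theta(x)|\ge2/3$ and $\hat q$ is admissible for $x$. Its \emph{size} is the maximum of $1/\tau$, the total size of the fixed circuits, and the sizes of the heads.
\end{definition}

The entrywise error model is that of Ref.~\citep{huang}. Otherwise the definition asks little of the network. The fixed circuits need not resemble the Ansatz and may be polynomially larger. Only confident predictions have to be matched, and only in sign. The head may depend on $\theta$ in any way, so the cost of training it is ignored.

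\subsection{The post-variational hypothesis}
It is convenient to work with discrete settings. Any circuit $f(i,x)$ with $i\in\bits^k$ gives a variational model: prepare $\bigotimes_jR_Y(\theta_j)|0\rangle$, copy it in the computational basis to the register $i$, and run $f$. At $\theta=\pi i$ the output is $f(i,x)$. We call this the \emph{selector model} of $f$.

\begin{definition}\label{def:pvh}
The \emph{post-variational hypothesis} (PVH) states that there is a constant $c$ such that, for every quantum circuit $f(i,x)$ of size $s$, the family $\{f(i,\cdot)\}_i$ is reproduced by a network of size at most $s^c$.
\end{definition}

\begin{proposition}[Equivalent forms]\label{prop:equiv}
The following are equivalent: (a) PVH; (b) every variational model of size $s$ is reproduced by a network of size $\poly(s)$; (c) the brickwork Ansatz is reproduced by networks of size $\poly(n)$.
\end{proposition}

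The proof is in Appendix~\ref{app:basic}. When these statements hold, we call post-variational networks \emph{universal}. If $\BQP\subseteq\Ppoly$, then PVH holds with no fixed circuits at all. A refutation must therefore assume, or prove, a circuit lower bound.

\subsection{Comparisons with earlier separations}
Dimension arguments separate trainable models from linear combinations of fixed features, both classically~\citep{daniely} and for quantum models~\citep{jerbi23}; see also Ref.~\citep{barzilai}. The standard hard examples are parities, which a general head computes by itself.

\citet{gyurik} separate measure-first from fully quantum learners with general postprocessing. Their data are quantum states, and their argument rests on one-way communication complexity. It does not apply to classical data, where $x$ is already a short and complete message.

The shadow models of \citet{jerbi24} use a quantum computer during training but not on new data. They correspond to $m=0$ in Definition~\ref{def:network}, and they are not universal if $\BQP\not\subseteq\Ppoly$. Here both the parameters and the data are preprocessed, though separately. The analogous classical question was studied for constant-depth circuits by \citet{filmus}, with one preprocessed input only slightly longer than the original. Collapses to $\NPpoly$ are also familiar from instance compression~\citep{fortnow,drucker}, which concerns shortening a long input. Our features may be much longer than the input.

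\section{Error analysis of fixed features}

\subsection{The value of a feature bit}
We consider models in which the parameters choose which part of the data is sent to a given function $g$ on $n\ge2$ bits. The choices follow the design of \citet{nw}.

Let $\mathbb F$ be the field of size $2^{\lceil\log n\rceil}$, and fix distinct $a_1,\dots,a_n\in\mathbb F$. For $i\in[K]$, let $p_i$ be the polynomial over $\mathbb F$ whose coefficients are the digits of $i-1$ in base $|\mathbb F|$. A data point is an array $X\in\bits^{[n]\times\mathbb F}$, and its $i$-th \emph{window} is
\begin{equation}
X_{[i]}:=\big(X_{1,p_i(a_1)},\dots,X_{n,p_i(a_n)}\big).
\end{equation}
The polynomials are distinct and have degree at most $\log K$, so two windows share at most $\log K$ cells. A window is computed from $(i,X)$ with $\poly(n,\log K)$ gates.

\begin{theorem}[Value of a feature bit]\label{thm:bit}
Let $g:\bits^n\to[-1,1]$ and $K\ge2$. Let $b(X)\in\bits^B$ be an arbitrary, possibly random, function of $X$. Let $G_1,\dots,G_K$ be Boolean circuits of size at most $H$ with outputs in $[-1,1]$. Then, for uniform $X$,
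\begin{multline}
\frac1K\sum_{i=1}^K\E\big(G_i(X,b(X))-g(X_{[i]})\big)^2\\
\ge\err_T(g)-\frac{6B+1}{K},
\end{multline}
where $T=(nKH)^{c_0}$ for an absolute constant $c_0$.
\end{theorem}

The proof, in Appendix~\ref{app:error}, treats the $2^B$ possible feature vectors as experts that predict the windows one after another. Exponential weighting~\citep{cbl} does nearly as well as the true feature vector, without ever computing it. The small overlaps let us store the earlier answers in tables, and approximate counting evaluates the weighted average. Combining designs with nondeterministic reductions is a known route to incompressibility~\citep{aasy}.

Since $b$ is arbitrary, it may contain raw shots, classical shadows, or kernel values against unlabeled examples. If $g$ takes values $\pm1$, storing $B\le K$ of the answers achieves error $1-B/K$. The rate $B/K$ is thus of the right order when $\err_T(g)$ is close to one.

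\subsection{Optimality of the Ansatz expansion}

\begin{corollary}[Feature bits needed]\label{cor:count}
Assume that some polynomial-size family of quantum circuits is $\delta$-hard for a constant $\delta>0$. Let $k=\lceil C\log n\rceil$ for any constant $C>0$. There are $k$-parameter models $\mathcal E$ and $\mathcal E'$ of size $n^{\mathcal O(1)}$, with exponent independent of $C$, such that the following holds for any $B$-bit feature maps, any polynomial-size heads, uniform data and large $n$.
\begin{enumerate}
\item[(a)] Approximating every $\mathcal E_\theta$ with root-mean-square error at most $\sqrt{\delta/2}$ requires $B\ge\delta\,2^k/13$.
\item[(b)] Approximating every $\mathcal E'_\theta$ with root-mean-square error at most $6^{-k}\sqrt{\delta/2}$ requires $B\ge\delta\,3^k/13$.
\end{enumerate}
\end{corollary}

At inverse-polynomial tolerance, each fixed circuit supplies $\mathcal O(k)$ bits, so (b) requires $\Omega(3^k/k)$ circuits. The complete Ansatz expansion~\citep{huang,mari} uses the $3^k$ settings $\{0,\pm\pi/2\}^k$ and reaches this accuracy with tolerance $2^{-\mathcal O(k)}$. For the model $\mathcal E'$, no pruning rule, choice of observables or efficient nonlinear head saves more than a factor $\mathcal O(k)$.

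The smaller base in (a) is also correct.

\begin{proposition}[Feature bits sufficient]\label{prop:upper}
For every $k$-parameter model and $0<\epsilon<1$, there are a feature map with $2^k\poly(k,1/\epsilon)$ bits and heads of size $2^k\poly(k,1/\epsilon)$, reading only the features, that approximate $\mathcal E_\theta(x)$ within $\epsilon$ for all $\theta$ and $x$.
\end{proposition}

This statement counts bits and makes no claim about the cost of computing them. Both results are proved in Appendix~\ref{app:error}.

\section{Consequences of universality}

\subsection{Classical proofs for quantum computations}
We now remove the average-case assumption.

\begin{theorem}[Collapse]\label{thm:main}
If PVH holds, then
\[
\BQP\subseteq\NPpoly\cap\mathsf{coNP/poly}.
\]
In particular, unless this inclusion holds, no post-variational networks of polynomial size reproduce the brickwork Ansatz.
\end{theorem}

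Theorem~\ref{thm:bit} only produces circuits that work on most inputs, and we have no general worst-case to average-case reduction for $\BQP$. The proof in Appendix~\ref{app:collapse} obtains one from PVH itself, by using the hypothesis twice.

First, we apply it to the shifted family $f(x\oplus u)$. To evaluate $f(z)$, it is then enough to know the features of the random point $z\oplus u$. Second, we apply it to the windows of those features. By Theorem~\ref{thm:bit}, a SAT circuit can compute them at most points. A counting argument of \citet{ff} then replaces the satisfiability queries by a single certificate.

\subsection{An exact criterion with a random hash function}
Theorem~\ref{thm:main} cannot draw on problems such as factoring, whose answers do have classical proofs. With an ideal hash function, any superpolynomial advantage over Boolean circuits is enough.

Let $\mathcal H:\bits^*\to\bits$ be uniformly random. A \emph{hashed circuit} is a Boolean circuit with $\mathcal H$ gates whose output is fed to an ordinary quantum circuit. \emph{Hashed PVH} is Definition~\ref{def:pvh} with $f$ and the $q_j$ hashed circuits, and with $\mathcal H$ gates allowed in the heads. The network may depend on all of $\mathcal H$.

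\begin{theorem}[Exact criterion]\label{thm:hash}
If $\BQP\subseteq\Ppoly$, then hashed PVH holds for every $\mathcal H$. Otherwise it fails with probability one.
\end{theorem}

The classes in this statement carry no oracle. In this model, fixed quantum circuits are therefore either unnecessary or insufficient for universality.

\subsection{A relativization barrier}
One might hope to replace $\NPpoly$ by $\Ppoly$ in Theorem~\ref{thm:main}. Its proof holds relative to every oracle, and no proof with that property can achieve this.

\begin{theorem}[Universality with a quantum speedup]\label{thm:barrier}
There is an oracle relative to which PVH holds, while some function computable in quantum polynomial time needs Boolean circuits of size greater than $2^{\sqrt n}$ for infinitely many input lengths $n$.
\end{theorem}

Theorems~\ref{thm:hash} and~\ref{thm:barrier} are proved in Appendix~\ref{app:oracle}.

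\section{Separation on trainable tasks}
Post-variational networks give up expressibility to gain trainability. It is natural to ask whether they lose only functions that variational training could not have found. The next theorem shows that they lose more.

A \emph{task} is a distribution of examples with labels $y=\pm1$. The single-shot error of a variational model is $\mathcal L(\theta)=\frac12(1-\E[y\,\mathcal E_\theta])$.

\begin{theorem}[Learning separation]\label{thm:learn}
Suppose PVH is false. There are variational models of size $\poly(n)$, whose $k\ge n$ parameters lie in one layer of $R_Y$ gates, and classes of tasks with the following properties.
\begin{enumerate}
\item[(a)] On every task, $|\partial_j\mathcal L(\theta)|\ge|\sin\theta_j|/(2k^2)$ for all $\theta$ and $j$. One signed gradient step from $(\pi/2,\dots,\pi/2)$, using $\poly(n)$ examples and shots, reaches $\mathcal L\le2^{-n}$ with probability at least $1-2^{-n}$.
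\item[(b)] Fix, before the task, any ensembles of circuits of polynomial total size, a polynomial number of shots per circuit, and a polynomial bound on the size of the head. For infinitely many $n$, there is a task on which every such head, given the data and the shot outcomes, has accuracy below $1/2+3/k$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:learn}. As in the work of \citet{daniely}, part of the data distribution reveals the target to the gradient. The post-variational learner may also be told the target. Its difficulty lies in evaluating the target on new data.

\section{Discussion}
Unless quantum computations have short classical proofs, polynomially many fixed circuits cannot replace a general Ansatz, whatever efficient classical model follows them. The hard families are simple in one respect: their parameters only shift the data, select part of it, or set a threshold. Even a classical trainable step placed before a quantum circuit cannot in general be moved after it.

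Our results concern general-purpose Ans\"atze and constructed tasks. They do not limit post-variational methods for shallow or structured Ans\"atze, or on particular benchmarks. Theorems~\ref{thm:main} and~\ref{thm:learn} treat ensembles chosen before the task. Theorem~\ref{thm:bit} also covers features tailored to the data distribution, but it needs average-case hardness to be useful. None of the results covers circuits designed after seeing the labels.

We have not shown that PVH is equivalent to $\BQP\subseteq\Ppoly$ without a hash function, and Theorem~\ref{thm:barrier} shows that this would need a non-relativizing argument. It also remains open which restricted Ans\"atze admit small ensembles once the head is nonlinear.

\onecolumngrid
\appendix

\section{Basic reductions}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The sum is the size of the set $Y=\{(w,v):v\in\mathbb Z,\ 0\le v<\phi(z,w)\}$. Let $r=\Theta(1/\xi)$, and choose a pairwise independent hash function, with sufficiently long output, on $r$-tuples of pairs. For all $j\ge0$ at once, ask whether some element of $Y^r$ has a hash value beginning with $j$ zeros. The query $j=0$ detects whether $Y$ is empty. If it is not, the inequalities of Markov and Chebyshev show that the largest successful $j$ is within $4$ of $r\log|Y|$ with probability at least $3/4$. We output $2^{j/r}$. The median of $\mathcal O(H)$ repetitions is correct for all $z$ with positive probability, so the hash functions can be fixed.
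\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
(a)$\Rightarrow$(b). Let $i$ list the angles to $\mathcal O(\log s)$ bits each, so that rounding changes the mean output by at most $1/6$. Let $f(i,x)$ run the model a constant number of times, using rotations controlled by $i$, and output the majority. If $i$ is the rounding of $\theta$ and $|\mathcal E_\theta(x)|\ge2/3$, then $f(i,x)\sgn\mathcal E_\theta(x)\ge2/3$. A network for $f$ therefore reproduces the model.

(b)$\Rightarrow$(c). A general two-qubit gate is, up to phase, a product of a constant number of Pauli rotations and fixed gates.

(c)$\Rightarrow$(a). For each $i$, the circuit $f(i,\cdot)$ has size $\mathcal O(s)$. After inserting swaps, it is a setting of the brickwork Ansatz with $n=\mathcal O(s^2)$ on the input $x0\cdots0$. Restrict the network to such inputs.
\end{proof}

A network only returns signs. The next lemma recovers real values from them. Let $\eta$ be a power of $1/2$ and let $t\in\eta\mathbb Z\cap[-1,1]$. Let $g^\eta(z,t)$ be the circuit that runs $g$ on $z$ a total of $\mathcal O(1/\eta^2)$ times and outputs $+1$ exactly when the sample mean is at least $t$. By Hoeffding's inequality, $g^\eta(z,t)\ge2/3$ if $g(z)\ge t+\eta$, and $g^\eta(z,t)\le-2/3$ if $g(z)\le t-\eta$.

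\begin{lemma}[Values from signs]\label{lem:sign}
Suppose that $\sigma_t=\sgn g^\eta(z,t)$ for every $t$ with $|g^\eta(z,t)|\ge2/3$. Let $\hat g$ be the largest $t$ with $\sigma_t=+1$, or $-1$ if there is none. Then $|\hat g-g(z)|\le2\eta$.
\end{lemma}
\begin{proof}
If $\sigma_t=+1$, then $t<g(z)+\eta$, which gives the upper bound on $\hat g$. Every grid point $t\le g(z)-\eta$ has $\sigma_t=+1$, and the largest one exceeds $g(z)-2\eta$. If there is no such point, then $\hat g\ge-1>g(z)-\eta$.
\end{proof}

\section{Derivation of the error bounds}\label{app:error}

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
Put $\xi=1/(12K)$, and let $\tilde g:\bits^n\to[-1,1]$ be a rounding of $g$ to $\mathcal O(\log K)$ bits with error at most $\xi$. For a fixed array $X$, write $y_i=\tilde g(X_{[i]})$. For $w\in\bits^B$, define
\begin{equation}
L_i(w)=\sum_{j<i}\big(G_j(X,w)-y_j\big)^2,\qquad
W_i=\sum_we^{-L_i(w)/8},\qquad
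\hat y_i=\frac1{W_i}\sum_we^{-L_i(w)/8}\,G_i(X,w).
\end{equation}
The function $u\mapsto e^{-u^2/8}$ is concave on $[-2,2]$. Jensen's inequality therefore gives $W_{i+1}/W_i\le e^{-(\hat y_i-y_i)^2/8}$. Since $W_1=2^B$ and $W_{K+1}\ge e^{-L_{K+1}(w)/8}$ for every $w$, multiplying over $i$ gives
\begin{equation}
\sum_{i=1}^K(\hat y_i-y_i)^2\le8B\ln2+L_{K+1}(w)\le6B+L_{K+1}(w).
\end{equation}
Set $w=b(X)$ and take expectations. Let $M$ be the left side of the inequality in the theorem. Moving either argument of $(u-v)^2$ by at most $\xi$ inside $[-1,1]$ changes it by at most $4\xi$. Hence some index $i$ satisfies
\begin{equation}\label{eq:oneindex}
\E(\hat y_i-y_i)^2\le M+4\xi+6B/K.
\end{equation}
Note that $\hat y_i$ depends on $X$ but not on $b$. By averaging, we can fix all cells outside window $i$ so that Equation~\ref{eq:oneindex} still holds. What remains is the uniform string $z=X_{[i]}$.

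We now compute $\hat y_i$ from $z$. Each $y_j$ with $j<i$ depends on at most $\log K$ bits of $z$, so it can be read from a table with at most $K$ entries. Thus a Boolean circuit of size $\poly(n,K,H)$ computes $L_i(w)$ from $(z,w)$. Here $B\le H$, since size counts input wires. Write
\begin{equation}
1+\hat y_i=\frac{\sum_we^{-L_i(w)/8}\,\big(1+G_i(X,w)\big)}{\sum_we^{-L_i(w)/8}}.
\end{equation}
All summands are non-negative, and $L_i(w)\le4K$. After scaling by a common power of two, they can be approximated within a factor $1\pm\xi/20$ by efficiently computable integers with $\mathcal O(K+H)$ bits. Apply Lemma~\ref{lem:count} to both sums with accuracy $\xi/20$. The ratio lies in $[0,2]$, so after clipping we obtain a SAT circuit $A$ of size $\poly(n,K,H)$ with $A(z)\in[-1,1]$ and $|A(z)-\hat y_i|\le\xi$ for every $z$. Finally,
\begin{equation}
\err_T(g)\le\E\big(A(z)-g(z)\big)^2\le\E(\hat y_i-y_i)^2+8\xi\le M+\frac{6B+1}K.\qedhere
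\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Let $g=g_n$ be the $\delta$-hard circuit. For (a), take $K=2^k$ and let $\mathcal E$ be the selector model of $g(X_{[i]})$. Its size is $\poly(n,k)$. Apply Theorem~\ref{thm:bit} to the heads at $\theta=\pi i$, clipped to $[-1,1]$. As $T$ is polynomial in $n$, we get $(6B+1)/K\ge\delta/2$. This gives $B\ge\delta K/13$ for large $n$.

For (b), take $K=3^k$ and index the windows by $\omega\in\{0,1,2\}^k$. The model prepares $\bigotimes_jR_Y(\theta_j)|0\rangle$ and draws $\omega$ uniformly. It measures the identity, Pauli $Z$ or Pauli $X$ on qubit $j$ according to $\omega_j$, and multiplies all outcomes with the outcome of $g$ on $X_{[\omega]}$. With $(\phi_0,\phi_1,\phi_2)=(1,\cos,\sin)$, its mean output is
\begin{equation}
\mathcal E'_\theta(X)=3^{-k}\sum_\omega g(X_{[\omega]})\prod_{j=1}^k\phi_{\omega_j}(\theta_j).
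\end{equation}
The coefficients of $h(\theta)=h_0+h_1\cos\theta+h_2\sin\theta$ are
\begin{equation}
h_0=\tfrac12\big(h(\tfrac\pi2)+h(-\tfrac\pi2)\big),\qquad h_1=h(0)-h_0,\qquad h_2=\tfrac12\big(h(\tfrac\pi2)-h(-\tfrac\pi2)\big).
\end{equation}
Each is a combination of values of $h$ with total absolute weight at most two. Taking tensor products, $g(X_{[\omega]})$ is a combination of the values $\mathcal E'_\theta(X)$, $\theta\in\{0,\pm\pi/2\}^k$, with total absolute weight at most $3^k2^k$. Apply the same combination to the heads and clip the result. By the triangle inequality in $L^2$, this gives polynomial-size circuits for all $3^k$ windows with root-mean-square error at most $\sqrt{\delta/2}$. We conclude as in (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix $x$. Let $v_\theta$ be the final state projected onto the outcome $+1$, viewed as a real vector, so that $\mathcal E_\theta(x)=2\|v_\theta\|^2-1$. Since $e^{-i\theta P/2}=\cos(\theta/2)I+\sin(\theta/2)e^{-i\pi P/2}$, we have
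\begin{equation}\label{eq:span}
v_\theta=\sum_{y\in\bits^k}v_{\pi y}\prod_j\cos^{1-y_j}(\theta_j/2)\sin^{y_j}(\theta_j/2).
\end{equation}
Let $\Theta\supseteq\{0,\pi\}^k$ be a grid in $[0,2\pi]^k$ with $\mathcal O(k/\epsilon)$ points per axis and spacing at most $\epsilon/(2k)$. As $|\partial_j\mathcal E_\theta|\le1$, rounding $\theta$ to $\Theta$ costs at most $\epsilon/2$. By the Johnson--Lindenstrauss lemma~\citep{jl}, some linear map $J$ into dimension $r=\mathcal O(\epsilon^{-2}\log|\Theta|)$ preserves $\|v_\theta\|^2$ within a factor $1\pm\epsilon/8$ for all $\theta\in\Theta$. The features of $x$ are the $2^k$ vectors $Jv_{\pi y}$, with $\mathcal O(k+\log(r/\epsilon))$ bits per entry. The head forms $Jv_\theta$ by Equation~\ref{eq:span} and outputs $2\|Jv_\theta\|^2-1$. The projection and the finite precision each cost at most $\epsilon/4$.
\end{proof}

\section{Derivation of the collapse}\label{app:collapse}

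\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a problem in $\BQP$. On inputs of length $n\ge2$, it has a circuit $f$ of size $\poly(n)$ with $f(z)\ge2/3$ on yes-instances and $f(z)\le-2/3$ on no-instances.

\emph{Step 1: shifting the input.} Apply PVH to the circuit $f(x\oplus u)$, with setting $u\in\bits^n$. We obtain fixed circuits $q_1,\dots,q_m$, a tolerance $\tau$ and heads $G_u$, forming a network of size $\poly(n)$. We may assume $m\ge1$. For every promised input $z$ and every $u$,
\begin{equation}\label{eq:shift}
G_u(z\oplus u,\hat q)=\sgn f(z)\quad\text{whenever $\hat q$ is admissible for $z\oplus u$.}
\end{equation}

\emph{Step 2: computing the features on most inputs.} Let $\eta$ be the largest power of $1/2$ with $\eta^2\le\tau^2/(2000m)$. Let $K=2^k$, with $k$ to be chosen. For each $j\in[m]$, apply PVH to the circuit $q_j^\eta(X_{[i]},t)$, with setting $(i,t)$ and data $X$. This circuit has size $\poly(n,k)$. Hence the resulting network has size at most $(nk)^{c_1}$, where $c_1$ does not depend on $k$.

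Let $b(X)$ be any admissible estimate for this second network. It has $B\le(nk)^{c_2}$ bits, where $c_2$ again does not depend on $k$. We can therefore choose $k=\mathcal O(\log n)$ such that $(6B+1)/K\le\eta^2$.

For each $i$, run the heads $(i,t)$ for all $t$ and apply Lemma~\ref{lem:sign}. This computes $q_j(X_{[i]})$ within $2\eta$ from $(X,b(X))$, by a circuit of size $\poly(n)$. Theorem~\ref{thm:bit} now provides a SAT circuit $A_j$ of size $\poly(n)$ with $\E_x(A_j(x)-q_j(x))^2\le5\eta^2$. By Markov's inequality,
\begin{equation}
\Pr_x\big[|A_j(x)-q_j(x)|>\tau/2\big]\le\frac{20\eta^2}{\tau^2}\le\frac1{100m}.
\end{equation}
Let $A$ run all the $A_j$ in parallel and round their outputs to the nearest multiples of $\tau$. Call $x$ \emph{good} if $A(x)$ is admissible for $x$ in the first network. At least $99\%$ of all $x\in\bits^n$ are good.

\emph{Step 3: replacing the queries by a certificate.} Suppose $A$ makes $r\ge1$ queries. They are determined by $x$. Let $\nu(x)\in[0,r]$ be the number that are satisfiable, and let $\bar\nu=\E_x\nu(x)$. Draw $u_1,\dots,u_N$ independently and uniformly. For each $z$, the points $z\oplus u_a$ are independent and uniform. By Hoeffding's inequality and a union bound over $z$, for some $N=\mathcal O(nr^2)$ there is one list such that, for every $z\in\bits^n$,
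\begin{equation}\label{eq:list}
\Big|\sum_{a=1}^N\nu(z\oplus u_a)-N\bar\nu\Big|\le\frac N{10}
\qquad\text{and}\qquad
\big|\{a:z\oplus u_a\text{ is not good}\}\big|\le\frac N{10}.
\end{equation}

The verifier contains $A$, the list, the $N$ heads $G_{u_a}$ and the integer $\lceil N\bar\nu-N/10\rceil$. On input $z$, it forms the $Nr$ queries of $A$ at the points $z\oplus u_a$. A \emph{valid certificate} consists of satisfying assignments for at least $N\bar\nu-N/10$ of these queries. The verifier checks the assignments and declares all other queries unsatisfiable. It then completes the $N$ runs of $A$, applies the heads $G_{u_a}$ and takes the majority.

By Equation~\ref{eq:list}, a valid certificate exists for every $z$. At most $N\bar\nu+N/10$ queries are satisfiable, so any valid certificate leaves at most $N/5$ queries wrongly answered. Hence at least $7N/10$ runs take place at good points and have all queries answered correctly. By Equation~\ref{eq:shift}, the majority is $\sgn f(z)$ for every promised $z$ and every valid certificate. Accepting on majority $+1$ places the problem in $\NPpoly$, and accepting on majority $-1$ does the same for its complement.
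\end{proof}

\section{Derivation of the oracle results}\label{app:oracle}

We use a simple case of the presampling technique~\citep{unruh,cdgs}, whose proof we include.

\begin{lemma}[Presampling]\label{lem:pre}
Let $\Sigma$ be a finite alphabet, let $\mathcal R\subseteq\Sigma^M$ have density at least $2^{-\sigma}$, and let $T\ge1$. One can fix the values of at most $100T\sigma$ cells so that the following holds. Every $T$-query decision tree that accepts all tables in $\mathcal R$ accepts with probability at least $0.99$ when the other cells are uniformly random.
\end{lemma}
\begin{proof}
Let $R$ be uniform in $\mathcal R$ and put $\gamma=2^{1/(100T)}$. Choose a largest set $I$ of cells for which some value $r_I$ has $\Pr[R_I=r_I]\ge(\gamma/|\Sigma|)^{|I|}$. The empty set qualifies. This probability is at most $2^\sigma|\Sigma|^{-|I|}$, so $|I|\le100T\sigma$. By maximality, conditioned on $R_I=r_I$, any assignment to $j$ other cells has probability at most $(\gamma/|\Sigma|)^j$. Each leaf of the tree is therefore at most $\gamma^T$ times as likely as it is when the cells outside $I$ are uniform. Summing over accepting leaves, the acceptance probability in the latter case is at least $\gamma^{-T}>0.99$.
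\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hash}]
If $\BQP\subseteq\Ppoly$, the head can run the Boolean part of $f$ and then decide its quantum part, with no fixed circuits.

Conversely, suppose hashed PVH holds with positive probability. Then, for some integer $c$, the event $E$ that it holds with exponent $c$ has probability $p>0$. Let $f$ be an ordinary circuit for a problem in $\BQP$ on $n$ bits. On $E$, the family $f(x\oplus u)$ has a network of size at most $S=\poly(n)$. Such a network queries only strings of length at most $S$. For each restriction of $\mathcal H$ to these strings that admits such a network, fix one, and denote it by $(q_j,\tau,G_u)$. It satisfies Equation~\ref{eq:shift}.

Let $K=2^k$, with $k$ to be chosen. Define a table $R$ with $K^2$ cells, each holding $n$ bits, by
\begin{equation}
R_{i,x}=\big(\mathcal H(0^S\,i\,x\,a)\big)_{a\in[n]},\qquad i,x\in\bits^k,
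\end{equation}
where $a$ is written with a fixed number of bits. Let $\mathcal H'$ be the rest of $\mathcal H$. Call $\mathcal H'$ \emph{good} if $\Pr_R[E\mid\mathcal H']\ge p/2$. This happens with probability at least $p/2$. Fix a good $\mathcal H'$. It determines the network above and the functions $q_j$.

Put $\eta=\tau/4$. For each table $R$ for which $E$ holds, and each $j$, apply hashed PVH to $q_j^\eta(R_{i,x},t)$, with setting $(i,t)$ and data $x\in\bits^k$. This is a hashed circuit of size $\poly(n,k)$. Write down all the resulting heads, together with one admissible estimate for each $x$ and $j$. This takes $\sigma_0=K\poly(n,k)$ bits, although there are $K^2$ cells. By Lemma~\ref{lem:sign}, the string specifies an algorithm with $T=\poly(n,k)$ oracle queries which, given any cell $e=(i,x)$, outputs an estimate that is admissible for $R_e$ in the first network.

Some single string works for a set $\mathcal R$ of tables of density at least $2^{-\sigma}$, where $\sigma=\sigma_0+\log(2/p)$. Choose $k=\mathcal O(\log n)$ so that $100(T+1)\sigma<K^2$. The polynomial bounds depend only on $c$ and $f$, so this choice is the same for all $\mathcal H'$. Lemma~\ref{lem:pre}, for $T+1$ queries, then leaves some cell $e$ unfixed.

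Consider the tree that runs the algorithm on $e$, reads $R_e$, and accepts if the output is admissible for $R_e$. It accepts all of $\mathcal R$, so it accepts with probability at least $0.99$ when the unfixed cells are uniform. Fix all cells other than $e$ by averaging, and treat $R_e$ as the input. We obtain a Boolean circuit $A$ with $\mathcal H'$ gates, of size $\poly(n)$, whose output is admissible on $99\%$ of $\bits^n$. By Hoeffding's inequality, there are $\mathcal O(n)$ shifts $u_a$ such that, for every $z$, most of the points $z\oplus u_a$ lie in this set. By Equation~\ref{eq:shift}, the majority of the values $G_{u_a}(z\oplus u_a,A(z\oplus u_a))$ decides $f$.

It remains to remove $\mathcal H'$. There are $2^{\poly(n)}$ Boolean oracle circuits of the size just obtained. Hence a single one decides $f$ for a $2^{-\poly(n)}$ fraction of the assignments to the finitely many oracle bits it can query. Apply Lemma~\ref{lem:pre} again, with these bits as cells. After fixing $\poly(n)$ bits, the circuit is correct with probability at least $0.99$ on each promised input, when the other bits are drawn at random as they are requested. Amplifying and fixing the randomness places the problem in $\Ppoly$.
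\end{proof}

The next oracle performs a quantum computation for anyone who holds both a secret for the circuit and a secret for the input. The idea resembles the simulatable attacks used for barriers in cryptography~\citep{wichs}.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
The oracle has \emph{levels} $\lambda=16,16^2,16^4,\dots$, each the square of the previous one. At level $\lambda$, choose independent uniform non-zero \emph{secrets} $a_\lambda(d),b_\lambda(x)\in\bits^\lambda$ for all $d,x\in\bits^\lambda$. The level has two parts.
\begin{enumerate}
\item For each $x$, the function $\mathcal S_\lambda(x,\cdot):\bits^\lambda\to\bits^\lambda$ is uniformly random subject to $\mathcal S_\lambda(x,y)=\mathcal S_\lambda(x,y')$ holding exactly when $y\oplus y'\in\{0,b_\lambda(x)\}$.
\item The function $\mathcal C_\lambda(d,\alpha,x,\beta)$ returns $\bot$ unless $\alpha=a_\lambda(d)$ and $\beta=b_\lambda(x)$. Otherwise the query is \emph{valid}. If $d$ describes a quantum circuit over a fixed finite universal gate set that queries only lower levels, a valid query returns the sign of its mean output on $x$, with $\sgn0=+1$. Other valid queries return $+1$.
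\end{enumerate}
Simon's algorithm~\citep{simon} computes $b_\lambda$ in quantum polynomial time.

\emph{PVH holds.} Let $f(i,x)$ be an oracle circuit of size $s$. Each $f(i,\cdot)$ is approximated within $1/2$ by a circuit with a description $d_i$ of $\poly(s)$ bits. Let $\lambda=\poly(s)$ be the first level exceeding both $s$ and this length, and pad $d_i$ and $x$ to $\lambda$ bits. The fixed circuits output the bits of $b_\lambda(x)$ with bounded error, so tolerance $1/2$ determines these bits. Head $i$ contains $d_i$ and $a_\lambda(d_i)$ and makes one query to $\mathcal C_\lambda$.

\emph{Secrets are hard to find.} Consider a randomized classical algorithm that makes $\kappa\le2^{\mu/4}$ queries, each either to $\mathcal S_\mu$ or a test of whether a secret of level $\mu$ equals a given string. It may access lower levels freely, but no higher level. Two tests suffice to simulate a query to $\mathcal C_\mu$. A secret is \emph{hit} when a test of it succeeds or, for $b_\mu(x)$, when two different queries to $\mathcal S_\mu(x,\cdot)$ collide. Given the history, a secret that has not been hit is uniform on at least $2^\mu-1-\kappa^2$ values, and the next query hits it for at most $\kappa$ of them. Therefore
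\begin{equation}\label{eq:hits}
\Pr[\text{at least $r$ secrets of level $\mu$ are hit}]\le\binom\kappa r\Big(\frac\kappa{2^\mu-1-\kappa^2}\Big)^r\le2^{-r}.
\end{equation}

\emph{The circuit lower bound.} Let $\lambda$ be a large level and $T=2^{\sqrt\lambda}$. Suppose that, with probability at least $2^{-\lambda}$, some Boolean oracle circuit of size at most $T$ computes $b_\lambda$. There are $2^{\mathcal O(T\log T)}$ such circuits, so a fixed one succeeds with probability at least $2^{-\sigma}$, where $\sigma=T^2$. Run it on $N$ distinct inputs, with $N$ to be chosen. This is an algorithm with at most $NT$ queries that outputs $N$ prescribed secrets of level $\lambda$ with probability at least $2^{-\sigma}$.

We remove the levels above $\lambda$ one at a time. Let $\mu>\lambda$ be the highest level that the algorithm can query. By Equation~\ref{eq:hits}, with probability at least $2^{-\sigma-1}$ it succeeds while hitting at most $\sigma$ secrets of level $\mu$. It then makes at most $\sigma^2$ distinct valid queries to $\mathcal C_\mu$. A new algorithm samples the secrets of level $\mu$ and the function $\mathcal S_\mu$ by itself, and answers each new valid query by a coin flip. It does not use level $\mu$, and it succeeds with probability at least $2^{-\sigma'}$, where $\sigma'=\sigma^2+\sigma+1$. Note that $\sigma'+1\le(\sigma+1)^2$.

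The number $h$ of levels in $(\lambda,T]$ satisfies $2^h\le\sqrt\lambda/\log\lambda$. After removing them all, the success probability is at least $2^{-\sigma^*}$, where $\sigma^*$ does not depend on $N$ and
\begin{equation}
\log(\sigma^*+1)\le2^h\log(T^2+1)=\mathcal O(\lambda/\log\lambda).
\end{equation}
Choose $N=\sigma^*+1$. All query counts are then $2^{o(\lambda)}$, which justifies each use of Equation~\ref{eq:hits}. If the final algorithm tests its outputs, it hits $N$ secrets of level $\lambda$ with probability at least $2^{-\sigma^*}>2^{-N}$. This contradicts Equation~\ref{eq:hits}. By the Borel--Cantelli lemma, almost surely $b_\lambda$ has no circuit of size $2^{\sqrt\lambda}$ at all but finitely many levels.
\end{proof}

\section{Derivation of the learning separation}\label{app:learn}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $f_n(i,x)$ be the circuit obtained from the brickwork Ansatz in the proof of Proposition~\ref{prop:equiv}, with $i\in\bits^k$ and $n\le k\le\poly(n)$. Since PVH is false, the circuits $f_n$ are not reproduced by networks of polynomial size. Put $P_i=\{x:|f_n(i,x)|\ge2/3\}$. Let $\bar f$ be the majority of $\mathcal O(n)$ runs of $f_n$, so that $\bar f(i,x)\sgn f_n(i,x)\ge1-2^{-n}$ on $P_i$.

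A task is given by a target $t\in\bits^k$ and a distribution $\mathcal D$ on $P_t$. An example $(x,v,j)$ has three independent parts. The string $x$ is drawn from $\mathcal D$, and $v\in\bits^k$ is uniform. The index $j$ is $0$ with probability $1-1/k$ and is otherwise uniform in $[k]$. The label $y$ and a circuit $F$ are defined by
\begin{equation}
y=\begin{cases}(-1)^{t\cdot v}\sgn f_n(t,x),&j=0,\\(-1)^{t_j},&j\ge1,\end{cases}
\qquad
F\big(i,(x,v,j)\big)=\begin{cases}(-1)^{i\cdot v}\bar f(i,x),&j=0,\\(-1)^{i_j},&j\ge1.\end{cases}
\end{equation}
The variational model is the selector model of $F$.

(a) The selected bit $i_j$ equals $t_j$ with probability $\gamma_j=\frac12(1+(-1)^{t_j}\cos\theta_j)$. When $j=0$, averaging over $v$ removes every $i\ne t$. With $a=\E_{\mathcal D}|\bar f(t,x)|\ge1-2^{-n}$, we obtain
\begin{align}
\E[y\,\mathcal E_\theta]&=\Big(1-\frac1k\Big)a\prod_{j=1}^k\gamma_j+\frac1{k^2}\sum_{j=1}^k(2\gamma_j-1),\\
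\partial_j\mathcal L&=(-1)^{t_j}\sin\theta_j\bigg(\frac1{2k^2}+\frac{(1-1/k)a}4\prod_{l\ne j}\gamma_l\bigg).
\end{align}
This proves the gradient bound. At $(\pi/2,\dots,\pi/2)$, the sign of $\partial_j\mathcal L$ is $(-1)^{t_j}$. By the parameter-shift rule and Hoeffding's inequality, $\mathcal O(k^4(n+\log k))$ examples and shots per coordinate determine all signs with probability at least $1-2^{-n}$. A step of length $\pi/2$ against each sign reaches $\theta=\pi t$, where $\mathcal L\le2^{-n}$.

(b) Suppose that, for all large $n$, every task has a head with accuracy at least $1/2+3/k$, using $S$ shots of each of $q_1,\dots,q_m$. Let $\tau$ be the largest power of $1/2$ that is at most $1/(kmS)$. A shot of $q_l$ is distributed as $\sgn(q_l-\zeta)$ with $\zeta$ uniform in $[-1,1]$. Except with probability at most $\tau$, this equals $\sgn(\hat q_l-\zeta)$ for every admissible $\hat q$. Fixing all $mS$ thresholds by averaging, we obtain a polynomial-size head that is correct for all admissible estimates with probability at least $1/2+2/k$ over the example. Conditioned on $j=0$, this probability is at least $1/2+1/k$.

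Fix $t$ with $P_t$ non-empty. The last statement holds for every $\mathcal D$, and there are finitely many heads of the given size. By the minimax theorem, there is a distribution on heads such that, for every $x\in P_t$, a random head is correct at $(x,v,0)$ for all admissible estimates with probability at least $1/2+1/k$ over the head and $v$.

Draw one list $v_1,\dots,v_N$, and for each $t$ draw independent heads $G_{t,1},\dots,G_{t,N}$. By Hoeffding's inequality and a union bound over $(t,x)$, for some $N=\mathcal O(k^2(n+k))$ there is a choice with the following property. For all $t$ and $x\in P_t$, most indices $r$ have $G_{t,r}$ correct at $(x,v_r,0)$ for all admissible estimates. Take the fixed circuits $q_l(\cdot,v_r,0)$, which do not depend on $t$, and let head $t$ output the majority of $(-1)^{t\cdot v_r}G_{t,r}$. This network has polynomial size and reproduces $f_n$ for all large $n$. Lookup tables handle the remaining lengths, which is a contradiction.
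\end{proof}

\twocolumngrid
\end{document}
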